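# Convergence Analysis of Kernel Policy Iteration without Exploration for Markov Decision Processes with Noisy States and Strongly Concave Action Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-policy kernel algorithms that always take the greedy decision, in discounted problems with continuous, vector-valued states and actions. The decision shifts the state linearly and earns a known, strongly concave reward. The transition out of the post-decision state is unknown and has a bounded density. The policy value functions lie in a ball of a reproducing kernel Hilbert space of $C^2$ functions that contains the constants, and they need not be concave. We prove that regularized kernel least squares policy iteration converges to the global optimum on all such problems if and only if no nonzero function in the space vanishes on a set of positive measure. With a Gaussian kernel plus a constant, its regret is at most $\exp(O(\log T/\log\log T))$, and on some problem classes every algorithm has worst-case regret $\exp(\Omega(\log T/\log\log T))$. Under two further assumptions on the transitions, a greedy value iteration scheme attains first-order stationarity on average with any such kernel, and optimality when the decision problems are concave.

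## 1 Introduction

Exploring a continuous, multidimensional action space is expensive. Ma & Powell (2010) proposed to dispense with it: follow the current policy, fit a kernel approximation of its value around the post-decision state, and switch to the greedy policy. The difficulty, which they point out in the analysis of Xu et al. (2007), is a mismatch of norms. Data control the error where the current policy goes, while the greedy step needs it everywhere. Their analysis of kernel smoothing assumes that every policy has an invariant density bounded away from zero. Their analysis of least squares policy iteration, given as a sketch, asks for positive Harris chains and an infinitely differentiable kernel. But a good policy usually avoids much of the state space, and a poor one may never see what it is missing.

This paper determines which kernels make the proposal work. In our model, decisions shift the state linearly and earn a known, strongly concave reward, and the unknown transition law has a density bounded *above*. Policy values lie in a ball of the kernel space, which consists of $C^2$ functions and contains the constants. We assume that greedy decisions can be computed exactly. There are three results. The first two use a single trajectory and need no coverage, mixing, or concavity of the value function.

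1. Regularized kernel least squares policy iteration converges to the global optimum on every such problem exactly when the kernel space has a unique continuation property (theorem 3.1). For isotropic kernels with decreasing spectral density, this is an integral test. Gaussian and inverse multiquadric kernels pass it. Matérn kernels and some infinitely differentiable kernels fail it.
2. Among these isotropic kernels, whenever any algorithm can guarantee regret $T^{o(1)}$ on every problem class, pure exploitation does so. For the Gaussian kernel we prove upper and lower bounds of the form $\exp(\Theta(\log T/\log\log T))$, the lower bound on a particular class (theorems 4.1 and 4.2).
3. Without unique continuation, on-policy values still reveal on-policy slopes. Suppose that the space is closed under Bellman backups and that the laws of the pre-decision state are mutually comparable. Then a greedy value iteration scheme is asymptotically stationary on average, and has sublinear regret when the decision problems are concave (theorem 5.1).

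Duan et al. (2021) bound the error of kernel temporal difference methods in the on-policy $L_2$ norm. Lazaric et al. (2012) and Farahmand et al. (2016) pass from such errors to policy iteration through concentrability assumptions. Optimistic kernel methods (Chowdhury & Gopalan (2019), Yang et al. (2020), Vakili & Olkhovskaya (2023)) need no structure on the actions, but they explore deliberately and their regret bounds are at least of order $\sqrt T$.

Pure exploitation is known to succeed in linear contextual bandits with diverse contexts (Kannan et al. (2018), Bastani et al. (2021)), in concave problems with scalar storage (Nascimento & Powell (2013)), and in certain models where decisions do not affect the unknown randomness (Liang et al. (2026)). Slivkins et al. (2025) characterize its success for finite reward classes by an identifiability condition, and observe that success appears to require parametric structure. Our spaces may be infinite-dimensional. In parametric control, polylogarithmic regret is known for linear systems with known actuation (Cassel et al. (2020)), and for nonlinear systems under persistent excitation after an exploratory phase (Wang et al. (2025)). Duan & Wainwright (2024) and Wang et al. (2026) derive fast rates from stability or margin assumptions. Here both excitation and a quadratic loss bound follow from the model.

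Several tools are borrowed. Lemma 2.1 adapts the contact set argument of the Alexandrov–Bakelman–Pucci estimate (Caffarelli & Cabré (1995)). Policy evaluation uses the pathwise view of Lazaric et al. (2012), an offset inequality as in Liang et al. (2015), and a small-ball argument as in Simchowitz et al. (2018). Extrapolation through polynomial inequalities appears in Demanet & Townsend (2019) and Kalavasis et al. (2024). A related division of kernels arises for expected improvement, where analytic kernels are the ones that can fail (Vazquez & Bect (2010), Yarotsky (2013)).

Section 2 sets out the model and proves two facts about greedy decisions. Section 3 characterizes convergence, and section 4 treats regret. Section 5 covers arbitrary smooth kernels, and section 6 concludes.

## 2 Mathematical preliminaries

### 2.1 The process around the post-decision state

The pre-decision state is $x=(z,\xi)$. Here $z$ lies in a compact convex set $Z\subset\mathbb R^d$, and $\xi$, in a Borel space, holds information that matters only in the current period. A decision $u$ in a compact convex set $U\subset\mathbb R^q$ earns a reward and produces a post-decision state given by
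$$C(x,u)=g(\xi,u)+u\cdot Gz,\qquad y=z+Bu .$$
The next state and a random reward $c$ are then drawn from an unknown law $P(dx,dc\mid y)$. The function $g$ and the matrices $B,G$ are known. We fix a compact convex set $Y$ whose interior contains $Z+BU$.

The process starts at $y_0\in Y$. In period $t$ we draw $(x_t,c_t)$ from $P(\cdot\mid y_{t-1})$, choose $u_t$, receive $r_t=c_t+C(x_t,u_t)$ and move to $y_t$. Let $\mathcal F_t$ be the history through $y_t$.

**Assumption 2.1 (Rewards)** *We have $|c|\le1$, $|C|\le1$ and $GB=0$. The function $g$ is Borel and continuous in $u$, and $g(\xi,u)+\kappa|u|^2/2$ is concave in $u$ for some $\kappa>0$.*

**Assumption 2.2 (Noise)** *For every $y\in Y$, under $P(\cdot\mid y)$ the conditional law of $z$ given $\xi$ has a density bounded by $\rho$.*

The condition $GB=0$ makes $Gz$ a vector of prices that the decision does not move.

Fix $\gamma\in(0,1)$. A policy is a Borel map $\pi$ from states to $U$, and we write $y^\pi(x)=z+B\pi(x)$. Put $\Phi^V(x,u)=C(x,u)+\gamma V(z+Bu)$ and
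$$M^\pi V(y)=\int\big(c+\Phi^V(x,\pi(x))\big)\,dP(\cdot\mid y),\qquad MV(y)=\int\big(c+\max_u\Phi^V(x,u)\big)\,dP(\cdot\mid y).$$
We apply $M$ only to continuous functions. Both operators are monotone and are $\gamma$-contractions in the supremum norm on $Y$. The fixed point $V^\pi$ of $M^\pi$ is bounded by $\bar V=2/(1-\gamma)$. A policy is *greedy for* $V$ if $\pi(x)$ maximizes $\Phi^V(x,\cdot)$ for every $x$. Ties may be broken by any Borel rule.

### 2.2 Kernels

Let $K$ be a positive semidefinite kernel on an open convex set $\Omega\supset Y$, with reproducing kernel Hilbert space $H$ and unit ball $H_1$. Throughout the paper, $H$ contains the constants and $H\subset C^2(\Omega)$. By the closed graph theorem, $H_1$ is bounded in $C^2(Y)$. By the Arzelà–Ascoli theorem and weak compactness, it is compact in the norm $\|f\|_{C^1}=\sup_Y|f|+\sup_Y|\nabla f|$.

**Assumption 2.3 (Policy values)** *For every policy $\pi$, the function $V^\pi$ agrees on $Y$ with an element of $H$ of norm at most $b$.*

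This is a uniform version of assumption 3.1 of Ma & Powell (2010). A *problem class* is the set of all problems satisfying assumptions 2.1–2.3 with given $\gamma,K,Y,Z,U,B,G,\kappa,\rho,b$. The letter $A$ denotes constants that depend only on the class and on the ridge parameters chosen below. Its value may change from line to line.

**Example.** Let the next $z$ be $F(y)$ plus Gaussian noise with density $\varphi$, replaced by a uniform draw from $Z$ when it falls outside $Z$. Let $\xi$ be independent and let $c$ be any Borel function of $x$ with $|c|\le1$. For every policy, however irregular,
$$V^\pi(y)=\text{constant}+\int_Z\varphi(z-F(y))\,h(z)\,dz ,$$
with the constant and $h$ uniformly bounded.

If $F$ is affine and invertible, the integral is a mixture of translates of one Gaussian function. Assumption 2.3 then holds for one plus a Gaussian kernel of small enough bandwidth. If $F$ is an unknown polynomial of bounded degree and coefficients, the Taylor coefficients of $V^\pi$ are bounded by positive numbers $t_{|\alpha|}$ with $t_j^{1/j}\to0$. The assumption then holds for $K(y,y')=\sum_\alpha 2^{|\alpha|}t_{|\alpha|}^2y^\alpha y'^\alpha$. Both spaces consist of entire functions.

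### 2.3 Greedy decisions

Suppose $u$ maximizes $\Phi^W(x,\cdot)$, where $W\in H$. Compare $u$ with $u+s(v-u)$, use the concavity of $g$, and let $s\downarrow0$. This shows that
$$u\text{ maximizes } g(\xi,v)+a\cdot v\text{ over }v\in U,\quad\text{where } a=Gz+\gamma B^\top\nabla W(z+Bu).\tag{1}$$
If $u,u'$ are such maximizers for vectors $a,a'$ and the same $\xi$, strong concavity gives
$$\kappa|u-u'|^2\le(a-a')\cdot(u-u').\tag{2}$$

A general policy can send all states to a few points. A policy that is greedy for a smooth function cannot.

**Lemma 2.1 (Greedy decisions stay spread out)** *For every $R$ there is $D$ such that, if $\pi$ is greedy for $W$ and $\|W\|_H\le R$, then $y^\pi(x)$ has a density at most $D$ under every $P(\cdot\mid y)$.*

**Proof:** Fix $\xi$, and let $z,z'$ lead to decisions $u,u'$ and post-decision states $y,y'$. Since $Gz=Gy$, the vector $a$ in (1) is a Lipschitz function of $y$, with a constant determined by $R$. By (2), the same holds for $u$. Hence $|z-z'|\le L|y-y'|$ for some $L=L(R)$.

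The set of $z$ that lead into a Borel set $E$ is therefore an $L$-Lipschitz image of a subset of $E$, and has volume at most $L^d\operatorname{vol}(E)$. Take $D=\rho L^d$. ∎

The next lemma holds even when the decision problem has several distant maximizers.

**Lemma 2.2 (Quadratic loss)** *Let $\|V\|_H\le b$, let $\pi$ be greedy for $W\in H$, and put $\varepsilon=\sup_Y|\nabla(W-V)|$. Then $0\le MV-M^\pi V\le A\varepsilon^2$.*

**Proof:** Fix $\xi$. Choose $r_0>0$ such that the closed $r_0$-neighborhood $Z'$ of $Z$ satisfies $Z'+BU\subset Y$. Let $L$ bound the Hessian of $V$ on $Y$. The function
$$h(z)=\max_u\Phi^V((z,\xi),u)+L|z|^2/2$$
is convex and $A$-Lipschitz on $Z'$.

For $z\in Z$, let $u_0$ maximize $\Phi^V(x,\cdot)$ and let $u_1=\pi(x)$. Put
$$\ell=\Phi^V(x,u_0)-\Phi^V(x,u_1),\qquad y_i=z+Bu_i,\qquad p_i=G^\top u_i+\gamma\nabla V(y_i).$$
Because $B^\top G^\top=0$, inequality (2) gives $\kappa|u_1-u_0|^2\le(|p_1-p_0|+\varepsilon)|y_1-y_0|$. Thus $|y_1-y_0|\le\theta(|p_1-p_0|+\varepsilon)$, where $\theta=\|B\|^2/\kappa$. Since $u_1$ is greedy for $W$,
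$$\ell\le\gamma\big[(W-V)(y_1)-(W-V)(y_0)\big]\le\varepsilon|y_1-y_0|\le\theta\varepsilon|p_1-p_0|+\theta\varepsilon^2.\tag{3}$$

Put $r=2\sqrt d\,\theta\varepsilon$. If $r>r_0$, then $\ell\le\varepsilon\operatorname{diam}Y\le A\varepsilon^2$ and we are done. Otherwise, for $|w|=r$, use the decision $u_1$ at $z+w$ and the decision $u_0$ at $z-w$. Taylor's formula gives
$$h(z+w)+h(z-w)-2h(z)\ge(p_1-p_0)\cdot w-\ell .$$
For one of the vectors $w=\pm re_j$ we have $(p_1-p_0)\cdot w\ge2\theta\varepsilon|p_1-p_0|$, which is at least $2\ell-2\theta\varepsilon^2$ by (3). Second differences of $h$ are nonnegative, so
$$\ell\le2\theta\varepsilon^2+\sum_{j=1}^d\big[h(z+re_j)+h(z-re_j)-2h(z)\big].$$

A line in direction $e_j$ meets $Z$ in an interval $[s_0,s_1]$. Along it, the integral of the $j$-th bracket is
$$\int_{s_1}^{s_1+r}\big(h(s)-h(s-r)\big)ds-\int_{s_0}^{s_0+r}\big(h(s)-h(s-r)\big)ds\le Ar^2 .$$
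Hence $\int_Z\ell\,dz\le A\varepsilon^2$ for every $\xi$, and assumption 2.2 completes the proof. ∎

### 2.4 Policy iteration and regret

Exact policy iteration gives $V^{\pi_n}\le MV^{\pi_n}\le V^{\pi_{n+1}}$. By compactness, these functions converge uniformly to some $V^*\in bH_1$ with $MV^*=V^*$. This is the optimal value function.

For any policies $\pi,\pi'$, with $\delta=\|MV^\pi-M^{\pi'}V^\pi\|_\infty$, we have the standard bound
$$\|V^*-V^{\pi'}\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+\delta/(1-\gamma).\tag{4}$$
Indeed, $M^{\pi'}V^\pi\ge V^\pi-\delta$ implies $V^{\pi'}\ge V^\pi-\delta/(1-\gamma)$. Applying $M^{\pi'}$ gives $V^{\pi'}\ge MV^\pi-\delta/(1-\gamma)$, and (4) follows by contraction.

The *regret* of an algorithm is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\Big[\max_u\Phi^{V^*}(x_t,u)-\Phi^{V^*}(x_t,u_t)\Big].$$
Suppose $u_t=\pi_t(x_t)$, with $\pi_t$ determined by $\mathcal F_{t-1}$. Since $MV^*-M^\pi V^*\le V^*-V^\pi$,
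$$\mathcal R(T)\le\sum_{t=1}^T\mathbb E\|V^*-V^{\pi_t}\|_\infty.\tag{5}$$
All our upper bounds on regret hold for the right side of (5).

## 3 Least squares policy iteration with pure exploitation

Let $\bar K=\max_YK(y,y)$, and let $N(\delta)$ be the least number of balls of radius $\delta$ in $C(Y)$ that cover $H_1$. A sequence of ridge parameters $\lambda_m\ge\bar K$ is *admissible* if $\lambda_m/m\to0$ and
$$\lambda_m\ge\log m+\log N(\lambda_m/m)\quad\text{for all large }m .$$
Since $N(\delta)$ is finite, it suffices that $\lambda_m/m$ tend to zero slowly enough.

Figure 1 is the kernel least squares policy iteration of Ma & Powell (2010), with a ridge term and growing sample sizes. It has no warm-up, randomization or restarts.

---

**Figure 1: Kernel least squares policy iteration with pure exploitation**

**Step 0:** Set $\hat V_0=0$ and choose an admissible sequence $(\lambda_m)$.

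**Step 1:** For $n=0,1,2,\dots$:

- **Step 1a.** Let $\pi_n$ be greedy for $\hat V_n$, and set $m=m_n=\lceil\gamma^{-n}\rceil$.
- **Step 1b.** Follow $\pi_n$ for $m$ periods from the current post-decision state. Relabel the observations $y_0,\dots,y_m$ and $r_1,\dots,r_m$.
- **Step 1c.** Solve $\sum_{j=1}^m[K(y_{i-1},y_{j-1})-\gamma K(y_i,y_{j-1})]\beta_j+\lambda_m\beta_i=r_i$ for $i=1,\dots,m$.
- **Step 1d.** Set $\hat V_{n+1}=\sum_j\beta_jK(y_{j-1},\cdot)$.

---

Write $S_t(f)=\sum_{i=1}^tf(y_{i-1})^2$, let $\lambda=\lambda_m$, and define
$$a(h,f)=\sum_{i=1}^mf(y_{i-1})\big(h(y_{i-1})-\gamma h(y_i)\big)+\lambda\langle h,f\rangle_H .$$
By the reproducing property, the output $\hat V$ of step 1d satisfies $a(\hat V,f)=\sum_if(y_{i-1})r_i$ for all $f\in H$. The inequalities $2f(y_{i-1})f(y_i)\le f(y_{i-1})^2+f(y_i)^2$ and $f(y_m)^2\le\bar K\|f\|_H^2$ give, on every sample path,
$$a(f,f)\ge(1-\gamma)S_m(f)+\lambda\|f\|_H^2/2.\tag{6}$$
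In particular, $r=0$ forces $\hat V=0$ and then $\beta=0$, so step 1c always has a unique solution.

**Lemma 3.1 (Noise and ridge bounds)** *Let $m$ be large, let $\lambda=\lambda_m$, and let $(y_i)$ be an adapted sequence in $Y$.*

*a. Let $\eta_i$ be martingale differences bounded by $\sigma=2+2\bar V$, and put $A_1=3\sigma^2+\sigma+1$. With probability at least $1-e^{-2\lambda}$,*
$$\sum_{i\le t}f(y_{i-1})\eta_i\le S_t(f)+A_1\lambda\quad\text{for all }t\le m\text{ and }f\in H_1 .$$

*b. Suppose real numbers $\eta_i$ satisfy $\sum_{i\le t}f(y_{i-1})\eta_i\le2S_t(f)+A_2\lambda$ for all $f\in H_1$, and that $e\in H$ satisfies*
$$(1-\gamma)S_t(e)+\lambda\|e\|_H^2/2\le\sum_{i\le t}e(y_{i-1})\eta_i+b\lambda\|e\|_H.\tag{7}$$
*Put $R=3/(1-\gamma)+2(A_2+b)$. Then $\|e\|_H\le R$ and $S_t(e/R)\le(A_2+b)\lambda$.*

**Proof:** For a fixed function $\phi$, Hoeffding's lemma shows that the exponential of $\sigma^{-2}[\sum_{i\le t}\phi(y_{i-1})\eta_i-S_t(\phi)/2]$ is a supermartingale. The bracket therefore exceeds $3\sigma^2\lambda$ for some $t$ with probability at most $e^{-3\lambda}$.

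Take a union bound over the at most $e^\lambda$ centers of a cover of $H_1$ with radius $\lambda/m\le1$. If $\phi$ is the center for $f$, the two linear sums differ by at most $\sigma\lambda$, and $S_t(\phi)\le2S_t(f)+2\lambda$. This proves part a.

For part b, put $s=\max(\|e\|_H,R)$ and $f=e/s$. Divide (7) by $s$ and use $s(1-\gamma)\ge3$ to get
$$S_t(f)+s\lambda\|f\|_H^2/2\le(A_2+b)\lambda .$$
If $\|e\|_H>R$, then $\|f\|_H=1$ and $s\le2(A_2+b)<R$, a contradiction. Hence $s=R$, and both claims follow. ∎

Let $R$ be the constant of part b for $A_2=A_1$. Let $D$ be the constant of lemma 2.1 for the radius $R+b$. The ability of $H$ to extrapolate is measured by
$$\omega(\varepsilon)=\sup\Big\{\|f\|_{C^1}:\ f\in H_1,\ \operatorname{vol}\{y\in Y:|f(y)|\le\varepsilon\}\ge\tfrac1{2D}\Big\}.$$

**Proposition 3.1 (Uniform policy evaluation from on-policy data)** *Suppose assumptions 2.1–2.3 hold. Apply steps 1b–1d to a policy $\pi$, from any starting point and with $m$ large. With probability at least $1-1/m$, the output satisfies $\|\hat V\|_H\le R+b$. If $\pi$ is greedy for a function of norm at most $R+b$, then with probability at least $1-2/m$,*
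$$\|\hat V-V^\pi\|_{C^1}\le R\,\omega\big(A\sqrt{\lambda_m/m}\big).$$

**Proof:** The variables $\eta_i=r_i+\gamma V^\pi(y_i)-V^\pi(y_{i-1})$ are martingale differences bounded by $\sigma$. The error $e=\hat V-V^\pi$ satisfies
$$a(e,e)=\sum_ie(y_{i-1})\eta_i-\lambda\langle V^\pi,e\rangle_H ,$$
so (6) gives (7). By lemma 3.1, with probability at least $1-1/m$, the function $f=e/R$ lies in $H_1$ and $S_m(f)\le(A_1+b)\lambda$. This proves the first claim.

Choose $\tau=A\sqrt{\lambda/m}$ so that $(m-1)\tau^2/4>2(A_1+b+1)\lambda$. Consider a center $\phi$ of the cover of radius $\lambda/m$ for which $\operatorname{vol}\{|\phi|\le\tau\}\le1/(2D)$. By lemma 2.1, each of the events $|\phi(y_i)|>\tau$, for $1\le i<m$, has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $(m-1)/4$ of them occur, except with probability $e^{-(m-1)/8}$.

Since $\lambda=o(m)$, a union bound shows that, with probability at least $1-1/m$, every such center has $S_m(\phi)>2(A_1+b+1)\lambda$. The center for $f$ has $S_m(\phi)\le2S_m(f)+2\lambda$, so it is not of this kind. Hence $|f|\le\tau+\lambda/m$ on a set of volume at least $1/(2D)$, and the definition of $\omega$ gives the second claim. ∎

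The first claim does not require the policy to be spread out. Each evaluation therefore supplies, with high probability, the smoothness that makes the next policy informative.

**Definition 3.1 (Unique continuation)** *The kernel has unique continuation if every $f\in H$ that vanishes on a set of positive Lebesgue measure vanishes on all of $\Omega$.*

**Theorem 3.1 (Characterization of convergence)**

*a. Suppose $K$ has unique continuation. On every problem satisfying assumptions 2.1–2.3, the algorithm in figure 1 satisfies $\|V^*-V^{\pi_n}\|_\infty\to0$ almost surely and in mean, and $\mathcal R(T)=o(T)$.*

*b. Otherwise, there is a problem satisfying these assumptions on which the algorithm follows one suboptimal policy forever and has linear regret. This holds for all sample sizes and all ridge parameters $\lambda_m\ge\bar K$.*

**Proof:** For part a, we first show that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Take $\varepsilon_j\to0$ and functions $f_j$ eligible in the definition of $\omega(\varepsilon_j)$. Any $C^1$ limit point $f\in H_1$ satisfies $\operatorname{vol}\{y\in Y:|f|\le\varepsilon\}\ge1/(2D)$ for every $\varepsilon>0$. Its zero set has positive measure, so $f=0$. By compactness, $\|f_j\|_{C^1}\to0$.

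Put
$$\Delta_n=\|V^*-V^{\pi_n}\|_\infty,\qquad \delta_n=\|MV^{\pi_n}-M^{\pi_{n+1}}V^{\pi_n}\|_\infty,\qquad \omega_n=\omega\big(A\sqrt{\lambda_{m_n}/m_n}\big).$$
Apply proposition 3.1 to iterations $n-1$ and $n$, conditionally on the past, and then apply lemma 2.2. We obtain
$$\mathbb P(\delta_n>A\omega_n^2)\le A/m_n,\qquad\text{while always }\delta_n\le A.\tag{8}$$
By the Borel–Cantelli lemma, $\delta_n\to0$ almost surely, and (4) gives $\Delta_n\to0$. Bounded convergence and (5) give the remaining claims.

For part b, let $f\in H$ be nonzero with a zero set $E$ of positive measure. Changing its sign if necessary, choose $y^*$ with $f(y^*)>0$. Choose $y_0\in E$ such that every neighborhood of $y_0$ meets $E$ in positive measure. Let $U=[0,1]$, $B=y^*-y_0$ and $G=0$.

Let $Z$ be a closed ball about $y_0$, small enough that $Z+BU\subset\Omega$ and $f>0$ on $Z+B$. Let $Y\subset\Omega$ be a compact convex neighborhood of $Z+BU$. Scale $f$ so that $|f|\le1$ on $Y$, and put $\alpha=\min_{Z+B}f$ and $g(u)=-\gamma\alpha u^2/2$. Under $P(\cdot\mid y)$, let $c=f(y)$ and let $z$ be uniform on $Z\cap E$.

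Every $V^\pi$ equals $f$ plus a bounded constant, so the assumptions hold. If $\hat V_n=0$, the greedy decision is $u=0$. All post-decision states then lie in $E$, all rewards are zero, and $\hat V_{n+1}=0$. Yet $u=1$ improves $\Phi^{V^*}$ by at least $\gamma\alpha/2$ in every period. ∎

**Remark:** Strong concavity cannot simply be dropped from part a. Take one plus a Gaussian kernel, $C=0$, and $U$ large enough that $y_0$ can be reached from every $z$. Let $z$ be independent of $y$, and let $c=f(y)>0$ with $f\in H$. If the initial tie is broken toward $y_0$, every later estimate is a positive multiple of $K(y_0,\cdot)$. The algorithm stays at $y_0$ wherever $f$ is largest.

We call $K$ *isotropic* if $\Omega=\mathbb R^d$ and
$$K(y,y')=1+k(y-y'),\qquad k(y)=\int e^{i\zeta\cdot y}e^{-Q(|\zeta|)}d\zeta ,$$
where $Q:(0,\infty)\to\mathbb R$ is nondecreasing and $e^{-Q(|\zeta|)}$ is a probability density with finite fourth moments. Then $H$ consists of the real functions $f(y)=a+\int e^{i\zeta\cdot y}\hat f(\zeta)d\zeta$ for which $\|f\|_H^2=a^2+\int|\hat f|^2e^{Q}$ is finite.

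We use two classical theorems; see Koosis (1988).

- *Beurling's theorem.* Let $\sigma$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty r^{-2}\log\big(1/|\sigma|([r,\infty))\big)dr=\infty$. If its Fourier transform vanishes on a set of positive measure, then $\sigma=0$.
- *The Paley–Wiener–Levinson theorem.* Let $Q_1\ge0$ be nondecreasing with $\int_1^\infty Q_1(r)r^{-2}dr<\infty$. Then some nonzero, continuous, compactly supported function on $\mathbb R$ has Fourier transform $O(e^{-Q_1(|s|)})$.

**Corollary 3.1 (Spectral test)** *For an isotropic kernel, the algorithm in figure 1 converges to the optimum on every problem satisfying assumptions 2.1–2.3 if and only if*
$$\int_1^\infty\frac{Q(r)}{r^2}\,dr=\infty .$$

**Proof:** Suppose the integral diverges. Monotonicity and the moment condition give $e^{-Q(r)}=O(r^{-d-4})$. With $\theta=1/(d+4)$, the function $e^{-(1-\theta)Q(|\zeta|)}$ is thus integrable over $|\zeta|\ge1$. For $f\in H$, the Cauchy–Schwarz inequality gives $\int_{|\zeta|\ge r}|\hat f|=O(e^{-\theta Q(r)/2})$.

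The restriction of $f$ to any line parallel to an axis is therefore the Fourier transform of a measure that satisfies Beurling's condition. Suppose $f$ vanishes on a set of positive measure. By Fubini's theorem it then vanishes on $\mathbb R\times E'$, for some $E'\subset\mathbb R^{d-1}$ of positive measure. Repeating this in each coordinate gives $f=0$.

Suppose instead that the integral converges. Apply the second theorem with $Q_1(r)=Q^+(\sqrt d\,r)+\sqrt r$ to obtain a function $\phi$, which we may take to be real. The Fourier transform of $\prod_j\phi(y_j)$ is $O(e^{-Q_1(|\zeta|/\sqrt d)})$. This nonzero, compactly supported function therefore lies in $H$. ∎

The Gaussian kernel ($Q\asymp r^2$) and inverse multiquadric kernels ($Q\asymp r$) pass the test, as do nonanalytic kernels with $Q\asymp r/\log r$. Matérn kernels ($Q\asymp\log r$) fail it, as do the infinitely differentiable kernels with $Q\asymp r/\log^2r$.

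## 4 Regret with entire kernels

Call $K$ *entire* if $\Omega=\mathbb R^d$ and every $f\in H$ extends to an entire function on $\mathbb C^d$. By the closed graph theorem, $H_1$ is then bounded by some $L(s)$ on the complex ball of radius $s$. An isotropic kernel with $Q(r)/r\to\infty$ is entire, because the Cauchy–Schwarz inequality gives
$$L(s)\le1+\Big(\int e^{2s|\zeta|-Q(|\zeta|)}d\zeta\Big)^{1/2}.$$

We need two inequalities for a polynomial $p$ of degree at most $j$, a convex body $Y$, and a measurable set $E\subset Y$ of positive volume:
$$\sup_Y|p|\le\Big(\frac{4d\operatorname{vol}Y}{\operatorname{vol}E}\Big)^j\sup_E|p|,\qquad\sup_Y|\nabla p|\le\frac{4j^2}{\operatorname{width}Y}\sup_Y|p|.\tag{9}$$
They are due to Brudnyi & Ganzburg (1973) and Wilhelmsen (1974), respectively.

**Theorem 4.1 (Subpolynomial regret)** *Let $K$ be entire and $\lambda_m=\bar K+(\log m)^{d+2}$. Uniformly over any problem class, the algorithm in figure 1 has $\mathcal R(T)\le T^{o(1)}$. If $K$ is one plus a Gaussian kernel, then for all large $T$,*
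$$\mathcal R(T)\le\exp\Big(A\frac{\log T}{\log\log T}\Big).$$

**Proof:** Put $s_0=1+\max_Y|y|$. By Cauchy's estimates, the Taylor polynomial $p$ of degree $j$ of any $f\in H_1$ satisfies
$$\|f-p\|_{C^1}\le E_j:=2\inf_{s\ge2s_0}L(s)(s_0/s)^j .$$
Let $j(\varepsilon)$ be the least $j\ge1$ with $E_j\le\varepsilon$. Since $E_j^{1/j}\to0$, we have $j(\varepsilon)=o(\log(1/\varepsilon))$. For the Gaussian kernel, $L(s)\le Ae^{As^2}$. Taking $s=\sqrt j$ gives $E_j\le(A/\sqrt j)^j$, so in that case $j(\varepsilon)=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

The ball $H_1$ lies within $1/(2m)$ of a bounded set of polynomials, in a space of dimension $O((\log m)^d)$. Hence $\log N(1/m)=O((\log m)^{d+1})$, and $(\lambda_m)$ is admissible.

Suppose $f\in H_1$ satisfies $|f|\le\varepsilon$ on a subset of $Y$ of volume $1/(2D)$. Its Taylor polynomial of degree $j(\varepsilon)$ is bounded by $2\varepsilon$ there. By (9),
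$$\omega(\varepsilon)\le\varepsilon\,e^{Aj(\varepsilon)} .$$
It follows from (8) that $m_n\mathbb E\delta_n\le A\lambda_T\exp(Aj(T^{-1/2}))$ whenever $m_n\le T$.

Iterating (4), and using $m_n\gamma^{n-i}\le2m_i$, gives
$$m_n\mathbb E\Delta_n\le A\Big(1+\sum_{i<n}m_i\mathbb E\delta_i\Big).$$
Only $O(\log T)$ iterations begin by time $T$, and all but the last have $m_i\le T$. By (5),
$$\mathcal R(T)\le A(\log T)^{d+4}\exp\big(Aj(T^{-1/2})\big),$$
which proves both claims. ∎

The exponential factor is the price of extrapolation, and one might expect exploration to remove it. The next theorem shows that it cannot. Define the minimax regret of a class by allowing every algorithm, including randomized ones that know $T$.

**Theorem 4.2 (Lower bound for all algorithms)** *For every isotropic kernel and every $\gamma$, there are a problem class and a constant $a>0$ such that the minimax regret is at least $\exp(a\log T/\log\log T)$ for all large $T$. If $Q(r)/r$ does not tend to infinity, the minimax regret is also at least $T^a$ for infinitely many $T$.*

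**Proof:** We construct two problems that are hard to distinguish, and in which a small fraction of the states call for distant decisions.

*The first problem.* After rescaling space, we may assume that $4\mu\le-\partial_1^2k\le8\mu$ on the unit ball, for some $\mu\in(0,1/8]$. Let $Y$ be the unit ball, and set
$$r=\frac1{16\sqrt d},\quad Z=[-r,0]^d,\quad U=[0,\tfrac12],\quad B=e_1,\quad G=0,\quad g(u)=\frac{\gamma\mu}2u\big(\tfrac12-u\big).$$
Start at the origin. Let $z$ be uniform on $Z$, independently of everything else, and let $c=\pm1$ have mean $f(y)$. Every policy value is $f$ plus a bounded constant. The problems with $\|f\|_H\le1/2$ and $|f|\le1/2$ therefore lie in one class, and regret is measured by the objective $g(u)+\gamma f(z+ue_1)$.

Take $f_0(y)=-k(y-e_1/4)/4$. On $Z+BU$ we have $\mu\le\partial_1^2f_0\le2\mu$, so the objective is convex in $u$. Let $s=-z\cdot e_1$. By symmetry, the decisions $0$ and $1/2$ tie at $s=0$. Differentiating in $s$ shows that the advantage of $0$ over $1/2$ lies in $[\gamma\mu s/2,\gamma\mu s]$. By convexity, $u=0$ is optimal, and
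$$\text{every }u>1/16\text{ loses at least }\gamma\mu s/16.\tag{10}$$

*The second problem.* Let $T$ be large. Suppose an integer $j\ge1$ and a number $\theta\in(0,1]$ satisfy
$$2j\log(16/\theta)+Q^+(j\theta+1)\le\tfrac15\log T.\tag{11}$$
Let $\chi(y)$ be the average of $\cos(\zeta\cdot y)$ over $|\zeta|\le1$. Then $\chi\in L_2$ and $1/2\le\chi\le1$ on $Y$. Put $f_1=f_0+\psi$, where
$$\psi(y)=\frac1{4\sqrt T}\Big(\frac{16\sin(\theta\, y\cdot e_1)}\theta\Big)^j\chi(y).$$
The Fourier transform of $\psi$ is supported in $|\zeta|\le j\theta+1$. By Plancherel's theorem and (11),
$$\|\psi\|_H^2\le AT^{-1}(16/\theta)^{2j}e^{Q(j\theta+1)}\le AT^{-4/5}.$$
Hence $f_1$ gives a problem in the same class.

Put $h=4^j/(8\sqrt T)$, which tends to zero by (11). At the point $y=z+ue_1$ we have
$$|\psi|\le\frac1{4\sqrt T}\le\frac h2\ \text{ if }u\le\tfrac1{16},\qquad\psi\ge h\ \text{ if }u=\tfrac12,\qquad|\psi|\le T^{-2/5}\ \text{ for all }u.$$
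Consider states with $s\in[h,2h]$. In the second problem, every $u\le1/16$ loses at least $\gamma(h/2-\mu s)\ge\gamma h/4$. In the first, every $u>1/16$ loses at least $\gamma\mu h/16$.

*Indistinguishability.* Let $\mathcal R_0,\mathcal R_1$ be the regrets of an algorithm on the two problems. We claim that $\mathcal R_0+\mathcal R_1\ge16^j/A$. This is clear from (11) if $\mathcal R_0>\sqrt T$, so suppose otherwise.

Let $n$ be the number of periods with $u_t>1/16$. Splitting according to whether $s_t\le T^{-1/4}$, and using (10), gives $\mathbb E_0n\le AT^{3/4}$. Two signs with means in $[-1/2,1/2]$ that differ by $\psi$ have relative entropy at most $4\psi^2/3$. By the chain rule, the relative entropy between the laws of the two histories is at most
$$\tfrac43\big(\tfrac1{16}+T^{-4/5}\,\mathbb E_0n\big)\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

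The variable $z_t$ is independent of the other information used to choose $u_t$. Therefore
$$\mathbb P_0(u_t>1/16\mid z_t)+\mathbb P_1(u_t\le1/16\mid z_t)\ge1/2 .$$
The event $s_t\in[h,2h]$ has probability $h/r$. Summing over $t$ gives $\mathcal R_0+\mathcal R_1\ge\gamma\mu Th^2/(32r)$, which proves the claim.

*Choice of parameters.* For large $T$, condition (11) holds with $j=\lfloor\log T/(20\log\log T)\rfloor$ and $\theta=1/j$. This gives the first bound.

If $Q(r)/r$ does not tend to infinity, then $Q^+(j+1)\le Aj$ for infinitely many integers $j$. For these, (11) holds with $\theta=1$ and $T=\lceil e^{A'j}\rceil$, where $A'$ is a large constant. This gives the second bound. ∎

Theorems 4.1 and 4.2 together yield the following.

**Corollary 4.1 (Optimality of pure exploitation)** *For an isotropic kernel, the minimax regret is at most $T^{o(1)}$ on every problem class if and only if $Q(r)/r\to\infty$. In that case the algorithm in figure 1, with the ridge parameters of theorem 4.1, attains this bound. For the Gaussian kernel and the class of theorem 4.2, the minimax regret and the worst-case regret of this algorithm are both $\exp(\Theta(\log T/\log\log T))$.*

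## 5 Greedy value iteration with an arbitrary smooth kernel

Without unique continuation, a distant improvement can stay hidden. We now show that local improvements are still found, provided that old transitions are reused. This needs more from the transition law.

**Assumption 5.1 (Transitions)**

*a. For every Borel $h$ with $|h|\le\bar V$, the function $y\mapsto\int(c+h(x))\,dP(\cdot\mid y)$ agrees on $Y$ with an element of $bH_1$.*

*b. There are a probability measure $\nu$ and a constant $\Lambda$ such that $\nu/\Lambda\le P(dx\mid y)\le\Lambda\nu$ for all $y\in Y$.*

Part a implies assumption 2.3. Part b concerns only the pre-decision state, so most decisions and post-decision states may still go unvisited. The example of section 2.2 satisfies both parts. Constants may now also depend on $\Lambda$.

---

**Figure 2: Kernel value iteration with pure exploitation**

**Step 0:** Fix the horizon $T$, take $\lambda=\lambda_T$ from an admissible sequence, and set $W_1=0$.

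**Step 1:** For $t=1,\dots,T$:

- **Step 1a.** Let $\pi_t$ be greedy for $W_t$. Observe $(x_t,c_t)$ and take $u_t=\pi_t(x_t)$.
- **Step 1b.** Let $J_t(x)$ be $\max_u\Phi^{W_t}(x,u)$, truncated to $[-\bar V,\bar V]$.
- **Step 1c.** Let $W_{t+1}$ minimize $\sum_{i\le t}\big(f(y_{i-1})-c_i-J_t(x_i)\big)^2+\lambda\|f\|_H^2$ over $f\in H$.

---

Define the *first-order gap* of a policy by
$$\Gamma^\pi(x)=\max_{v\in U}\Big\{C(x,v)-C(x,\pi(x))+\gamma\nabla V^\pi(y^\pi(x))\cdot B(v-\pi(x))\Big\}\ge0 .$$
It vanishes exactly when $\pi(x)$ satisfies the first-order condition for maximizing $\Phi^{V^\pi}(x,\cdot)$.

**Lemma 5.1 (On-policy values determine on-policy slopes)** *For all $R,D,\varepsilon>0$ there is $A_\varepsilon$ such that*
$$\int|\nabla f|\,d\mu\le\varepsilon+A_\varepsilon\int|f|\,d\mu$$
*whenever $\|f\|_H\le R$ and $\mu$ is a probability measure on $Y$ with density at most $D$.*

**Proof:** Otherwise there are $f_j,\mu_j$ with $\int|\nabla f_j|d\mu_j>\varepsilon+j\int|f_j|d\mu_j$. Along a subsequence, $f_j\to f$ in $C^1$, and the densities converge weakly in $L_2$ to the density of some $\mu$. Then $f=0$ holds $\mu$-almost everywhere, while $\int|\nabla f|d\mu\ge\varepsilon$. This is impossible, because $\{f=0,\nabla f\ne0\}$ is locally a hypersurface and has Lebesgue measure zero. ∎

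**Theorem 5.1 (Stationarity for every smooth kernel)** *Suppose assumptions 2.1, 2.2 and 5.1 hold. As $T\to\infty$, the algorithm in figure 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\int\Gamma^{\pi_t}d\nu\to0 .$$
*If, in addition, $\Phi^{V^\pi}(x,\cdot)$ is concave for every $\pi$ and $x$, then $\mathcal R(T)=o(T)$.*

**Proof:** Put $\Psi_t(y)=\int(c+J_t(x))\,dP(\cdot\mid y)$, and $e_t=W_t-\Psi_{t-1}$ for $t\ge2$. Let $\mu_t$ be the law of $y^{\pi_t}(x)$ under $\nu$. We write $\mu(f)$ for $\int f\,d\mu$.

*Errors on past states.* Comparing with $f=0$ in step 1c gives $\|W_t\|_H\le(1+\bar V)\sqrt{T/\lambda}$. Maximization and truncation are nonexpansive. Each $J_t$ is therefore uniformly within $A\sqrt{\lambda/T}$ of one of $N(\lambda/T)\le e^\lambda$ fixed functions, all bounded by $\bar V$.

Apply lemma 3.1a to the centered targets of each fixed function. Replacing that function by $J_t$ adds at most $S_t(f)+A\lambda$ to the linear sum. With probability at least $1-1/T$, the noise condition of lemma 3.1b therefore holds for every $t\le T$, with $\eta_i=c_i+J_t(x_i)-\Psi_t(y_{i-1})$. The normal equations of step 1c give (7) for $e_{t+1}$. Hence, on an event $\mathcal E$ of that probability,
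$$\|e_t\|_H\le A_3,\qquad\sum_{s\le t-2}|e_t(y_s)|\le A\sqrt{T\lambda}\qquad(2\le t\le T),\tag{12}$$
for a constant $A_3$.

*Errors on current states.* We use a counting argument in the spirit of Russo & Van Roy (2013). Fix $\tau\in(0,1)$ and a finite $\tau$-net of $A_3H_1$ in the supremum norm. On $\mathcal E$, assign each $e_t$ to a center $\phi$, and put $\bar\phi=(|\phi|-\tau)^+$. Then $\bar\phi\le|e_t|\le\bar\phi+2\tau$.

Let $t^*$ be the last index assigned to $\phi$. By assumption 5.1b,
$$\sum_{s\le t^*-2}\mu_s(\bar\phi)\le\Lambda\sum_{s\le t^*-2}|e_{t^*}(y_s)|+\Lambda\max_{n\le T}\Big|\sum_{s\le n}\big(\bar\phi(y_s)-\mathbb E[\bar\phi(y_s)\mid\mathcal F_{s-1}]\big)\Big| .$$
The first term is bounded by (12). The second has mean at most $A\sqrt T$, by Doob's inequality. The three indices $t^*-1,t^*,t^*+1$ add at most a constant to the left side. Summing over the centers gives
$$\mathbb E\Big[1_{\mathcal E}\sum_{|s-t|\le1}\mu_s(|e_t|)\Big]\le6\tau T+A_\tau\sqrt{T\lambda},\tag{13}$$
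where $1\le s\le T$ and $2\le t\le T$. Since $\tau$ is arbitrary and $\lambda=o(T)$, the left side is $o(T)$.

*Comparison with the true policy value.* Put $d_t=\|\Psi_t-\Psi_{t-1}\|_\infty$. For $t\ge3$,
$$|J_t-J_{t-1}|(x)\le\gamma\max_{s\in\{t-1,t\}}|W_t-W_{t-1}|(y^{\pi_s}(x)),$$
and $W_t-W_{t-1}=\Psi_{t-1}-\Psi_{t-2}+e_t-e_{t-1}$. Integrating gives
$$d_t\le\gamma d_{t-1}+\Lambda\sum_{s,s'\in\{t-1,t\}}\mu_s(|e_{s'}|).$$
By (13), $\mathbb E[1_{\mathcal E}\sum_td_t]=o(T)$.

The quantity $\Phi^{V^{\pi_t}}(x,\pi_t(x))$ lies in $[-\bar V,\bar V]$. It therefore differs from $J_t(x)$ by at most $\gamma|V^{\pi_t}-W_t|(y^{\pi_t}(x))$. Also
$$V^{\pi_t}-W_t=(V^{\pi_t}-\Psi_t)+(\Psi_t-\Psi_{t-1})-e_t .$$
Integrating again gives $(1-\gamma)\|V^{\pi_t}-\Psi_t\|_\infty\le d_t+\Lambda\mu_t(|e_t|)$, and hence
$$\mu_t(|V^{\pi_t}-W_t|)\le A\big(d_t+\mu_t(|e_t|)\big).$$

*Slopes.* On $\mathcal E$, the functions $W_t$ are bounded in $H$. By lemma 2.1 and assumption 5.1b, the measures $\mu_t$ have uniformly bounded densities. Lemma 5.1 now yields
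$$\mathbb E\Big[1_{\mathcal E}\sum_t\mu_t\big(|\nabla(V^{\pi_t}-W_t)|\big)\Big]=o(T).$$
By (1), $\Gamma^{\pi_t}(x)\le\operatorname{diam}(Y)\,|\nabla(V^{\pi_t}-W_t)(y^{\pi_t}(x))|$. The gaps are bounded and $\mathbb P(\mathcal E^c)\le1/T$, so the first claim follows.

Finally, suppose the decision problems are concave. Let $\ell(x)$ be the loss of $\pi(x)$ in the objective $\Phi^{V^\pi}(x,\cdot)$, and move a fraction $s\in(0,1]$ of the way to a maximizer. By concavity this gains at least $s\ell$. By Taylor's formula it gains at most $\Gamma^\pi+As^2$. Therefore
$$(1-\gamma)\|V^*-V^\pi\|_\infty\le\|MV^\pi-V^\pi\|_\infty\le\Lambda\,\nu(\Gamma^\pi)/s+As .$$
Average over $t$, use (5), and let $T\to\infty$ and then $s\to0$. ∎

The problem in theorem 3.1b satisfies assumption 5.1, and on it $W_t=0$ for all $t$. For kernels without unique continuation, stationarity therefore cannot be strengthened to optimality in general.

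## 6 Conclusion

When action rewards are strongly concave and the state is noisy, a smooth value estimate keeps the greedy post-decision states spread over a set of positive volume. What can be learned from that set depends on the kernel. Under assumptions 2.1–2.3, least squares policy iteration always reaches the global optimum exactly when the kernel has unique continuation. For the Gaussian kernel, the order of its log-regret is the best possible on the class of theorem 4.2. Under assumption 5.1, every $C^2$ kernel space yields first-order stationarity on average.

Our constants grow quickly with the post-decision dimension, and the greedy step may be a nonconcave program. The model also excludes feasible sets that depend on $z$, such as hard storage limits, under which greedy decisions can collect on a boundary. These cases remain open, as do sharp rates for kernels that have unique continuation but are not entire.
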